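# SHARP ACCURACY THRESHOLDS AND OPTIMAL DEPTH FOR PARALLEL MASKED SAMPLING WITH ARBITRARY COHERENT MODELS

Claude

*Autonomous unpublished manuscript*

## Abstract

Does a small population loss protect shallow parallel generation when the model's errors have no symmetry? For $n$ independent fair noisy pairs, Anonymous (2026) showed that the critical KL budget for $K$-round masked sampling has order $n^{-1/[2(K-1)]}$. That result assumes that one endpoint of each pair is modeled exactly and that the mismatch bits are exchangeable. We remove both assumptions. The same threshold holds over all positive joint laws, for targets made of independent finite-alphabet pairs whose atoms and average dependence are bounded below. One randomized schedule, depending only on $n$ and $K$, satisfies $\mathrm{TV}^2\le Cn^{1/[2(K-1)]}\,\mathrm{KL}$ for every model, with $C$ independent of $K$. We also determine the minimax depth with its leading constant. At every sufficiently small budget $B$, constant or vanishing, it is $(1+o(1))\log n/[2\log(B^{-1}\log n)]+O(1)$. For growing depth, only the order was known, and only for $B=(\log n)^{-\zeta}$ with $\zeta>11/3$. Finally, for exact but biased representatives, we show that the previously open critical exponent is $1/(2K)$.

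## 1 Introduction

A masked sampler fills in a vector over several rounds, drawing the coordinates of each batch independently from learned conditional heads. The heads are *coherent* if they are the conditionals of one law $R$. Their total population excess loss against a target $P$ then equals $\mathrm{KL}(P\|R)$. A small loss makes serial sampling accurate. Parallel sampling is more fragile, because a large batch can turn a rare component of $R$ into a small bias shared by many coordinates.

Anonymous (2026) quantified this effect for noisy pairs, a target that exact heads generate in two rounds. The upper bound in that work needs strong symmetry: the model must get one endpoint of every pair exactly right and must treat all mismatch bits exchangeably. A bound on the loss implies neither property, and the schedule proposed there can fail without them. This raises a question:

> If the loss is all that is known about a coherent model, how many rounds guarantee an accurate sample?

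### 1.1 Our results

We answer this question for independent pairs on finite alphabets, allowing a different law for each pair. Our lower bounds hold against randomized, value-adaptive policies that know $P$ and $R$.

**Main result (informal; Theorems 2 and 4).** Over *all* coherent models, the largest budget guaranteeing total variation (TV) error $\varepsilon$ in a fixed number $K\ge2$ of rounds is

$$B^*_{n,K}(\varepsilon)=\Theta\big(n^{-1/[2(K-1)]}\big).$$

Uniformly over budgets $B$ below a constant, the least sufficient number of rounds is

$$K_n^{\min}(B,\varepsilon)=(1+o(1))\,\frac{\log n}{2\log(B^{-1}\log n)}+O(1).$$

The first formula settles the nonexchangeable question in Appendix K.2 of Anonymous (2026). It also supplies the upper bound missing from the finite-alphabet extension in Appendix F of that paper, when atoms are bounded below. The second formula is new even for exchangeable models.

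**The value of an informative endpoint.** Theorem 5 closes the prescribed-bias gap. If the representatives are exact and biased, the critical scale is $n^{-1/(2K)}$, so the bias is worth one round.

| | Anonymous (2026) | This paper |
|---|---|---|
| Models with a sharp exponent | Exact representatives, exchangeable mismatches | All positive laws |
| Targets with a sharp exponent | Fair noisy pairs | Regular finite-alphabet pairs |
| Depth at $B=(\log n)^{-\zeta}$ | Order only, for $\zeta>11/3$ | $\sim\frac{\log n}{2(1+\zeta)\log\log n}$ for all $\zeta>0$ |
| Depth at small constant $B$ | No matching upper bound | $\sim\frac{\log n}{2\log\log n}$ |
| Prescribed-bias exponent | Between $\frac1{2K}$ and $\frac1{2(K-1)}$ | $\frac1{2K}$ |

## 2 Model: regular pairs and unrestricted coherent heads

Logarithms are natural unless a base is shown. We write $a\wedge b=\min\{a,b\}$ and $\chi^2(q\|p)=\sum_x(q(x)-p(x))^2/p(x)$.

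**Targets and models.** Let $X=(A_1,A_1',\dots,A_n,A_n')$ with $n\ge2$. We call $A_i$ the *representative* of pair $i$ and $A_i'$ its *mate*. The target is $P=\bigotimes_iP_i$, where $P_i$ is a law on a product of two finite alphabets. Let $P_i^\times$ be the product of its marginals. For $0<\alpha\le1/4$ and $\sigma>0$, the target is *regular* if

$$\min_{i,x}P_i(x)\ge\alpha,\qquad \frac1n\sum_{i=1}^n\chi^2(P_i^\times\|P_i)\ge\sigma^2. \tag{1}$$

We assume (1) throughout. Fair noisy pairs have $A_i\sim\mathrm{Ber}(1/2)$ and $A_i'=A_i\oplus E_i$, with independent mismatches $E_i\sim\mathrm{Ber}(1/4)$. They satisfy (1) with $\alpha=1/8$ and $\sigma^2=1/3$.

A *model* is any positive law $R$ on the same space. At a visible context $x_S$, the target and model heads of a coordinate $v\notin S$ are $p_v=P_v(\cdot\mid x_S)$ and $q_v=R_v(\cdot\mid x_S)$. Every atom of $p_v$ is at least $\alpha$.

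**Terminology.** We adopt the interface and vocabulary of Anonymous (2026). Pairs with zero, one, and two visible endpoints are called *fresh*, *open*, and *completed*. A batch *co-samples* a pair if it contains both endpoints.

**Definition 1 (Policy).** In each round, a policy uses a private seed and the committed history to select a possibly empty batch of hidden coordinates. These coordinates are then drawn independently from their model heads at the pre-round context, and are kept permanently. The class $\Pi_K$ consists of policies that always finish within $K$ rounds. The output law, averaged over the seed, is $Q_R^\pi$.

**The minimax quantities.** With the supremum ranging over all models, define

$$\mathcal E_n(K,B)=\sup_{R:\ \mathrm{KL}(P\|R)\le B}\ \inf_{\pi\in\Pi_K}\mathrm{TV}(P,Q_R^\pi),$$

$$B^*_{n,K}(\varepsilon)=\sup\{B:\mathcal E_n(K,B)\le\varepsilon\},\qquad K_n^{\min}(B,\varepsilon)=\min\{K:\mathcal E_n(K,B)\le\varepsilon\}.$$

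**Batch energy.** If a batch $T$ co-samples no pair, its conditional law under $P$ is $\bigotimes_{v\in T}p_v$. Its *energy* at the current context is

$$W=\sum_{v\in T}\chi^2(q_v\|p_v). \tag{2}$$

## 3 Sharp budgets without exchangeability

### 3.1 Warm-up: a fixed schedule has a blind spot

The example in Appendix K.2 of Anonymous (2026) extends to every fixed $K$-round schedule for fair noisy pairs. Some round completes a set $T$ of at least $n/K$ pairs. Let $R=(1-w)P+wP'$, where $P'$ raises the mismatch rate to $1/2$ on $T$ only. Nothing revealed before that round distinguishes $P'$ from $P$. The pairs in $T$ therefore mismatch independently at rates at least $(1+w)/4$, and Hoeffding's inequality gives

$$\mathrm{TV}(P,Q_R^\pi)\ge1-2e^{-nw^2/(32K)}.$$

Thus a value-independent schedule that serves all models beyond the scale $n^{-1/2}$ must be random. It must also spread the representatives over several rounds, because their heads can now be biased too.

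### 3.2 The minimax threshold and its witnesses

**Theorem 2 (Threshold for all coherent models).** *For every $K\ge2$, there is a randomized, value-independent $K$-round schedule $\pi$, depending only on $n$ and $K$, such that every model satisfies*

$$\mathrm{TV}(P,Q_R^\pi)^2\le10^4\,\alpha^{-3/2}\,n^{1/[2(K-1)]}\,\mathrm{KL}(P\|R). \tag{3}$$

*For each model, some deterministic schedule also satisfies (3). For $\varepsilon\in(0,1)$, there are $c,C>0$ depending only on $\alpha,\sigma,\varepsilon$ such that, for all $n,K\ge2$,*

$$c\,n^{-1/[2(K-1)]}\le1\wedge B^*_{n,K}(\varepsilon)\le C\,K\log K\;n^{-1/[2(K-1)]}. \tag{4}$$

*For fixed $K$, the error $\mathcal E_n(K,B_n)$ tends to zero if $n^{1/[2(K-1)]}B_n\to0$, and to one if $n^{1/[2(K-1)]}B_n\to\infty$.*

**A universal pipeline.** Take integers $m,r\ge1$ such that $M=mr$ satisfies $2^M\ge n$. Define the grid

$$t_k=0\ \ (k\le0),\qquad t_k=2^{k-M}\ \ (1\le k\le M),\qquad t_k=1\ \ (k\ge M).$$

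The seed consists of mutually independent *labels* $U_i\sim\mathrm{Unif}(0,1]$, one per pair, and *checkpoints* $u_k\sim\mathrm{Unif}[t_{k-1},t_k]$ for $1\le k<M$. Put $u_k=t_k$ for all other $k$, and set

$$S_k=\{A_i:U_i\le u_k\}\cup\{A_i':U_i\le u_{k-m}\}. \tag{5}$$

These coordinate sets increase from $S_0=\varnothing$ to the full set $S_{M+m}$. Mates lag $m$ steps behind representatives, so $S_l\setminus S_k$ co-samples no pair when $l\le k+m$. Write $W_{k,l}$ for the energy of this batch at the context $X_{S_k}$.

For Theorem 2, take $r=K-1$ and $m=\lceil(\log_2n)/r\rceil$. Round $j$ reveals $S_{jm}\setminus S_{(j-1)m}$.

**One model against all policies.** We modify the posterior ladder of Anonymous (2026). Let $P_{i,\theta}=(1-\theta)P_i+\theta P_i^\times$. For $r\ge1$, $0<w\le1/2$, and $\kappa\ge1$, define

$$\gamma=\frac{\alpha w}{6\kappa r},\qquad \delta_j=\frac{\alpha\gamma^j}{3\kappa},\qquad R=(1-w)P+\frac wr\sum_{j=0}^{r-1}\bigotimes_iP_{i,\delta_j}. \tag{6}$$

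**Theorem 3 (All-policy lower bound).** *The model (6) satisfies $\mathrm{KL}(P\|R)\le2w$ and*

$$\inf_{\pi\in\Pi_{r+1}}\mathrm{TV}(P,Q_R^\pi)\ge1-r2^{-\kappa}-\frac{12}{\alpha^4\sigma^4\,n\gamma^{2r}}. \tag{7}$$

The earlier ladder bound needs $w\gtrsim r^2n^{-1/(2r)}$, whereas (7) needs only $w\gtrsim r\log(2r)\,n^{-1/(2r)}$. This saving gives the correct leading constant in Section 5.

For fair noisy pairs, (6) has exact representatives and independent, exchangeable mismatches. Hence (4) and Theorem 4 also hold for the smaller model class of Anonymous (2026), and for every intermediate class.

## 4 Technical overview

### 4.1 Lower bound: high moments of the ladder certificates

The original ladder argument uses one likelihood-ratio certificate per round to keep the posterior drift from collapsing. It controls each certificate by a first moment. Making all $r$ certificates succeed then costs a factor of $r$ in the drift at every round.

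We place each component below the current drift by a factor of order $\kappa$. This margin makes the $\kappa$-th powers of the likelihood ratios supermartingales. A certificate then fails with probability at most $2^{-\kappa}$, so a margin of order $\log r$ suffices. Appendix B gives the proof.

### 4.2 Upper bound: a random checkpoint replaces symmetry

**Split the perturbation.** As in Anonymous (2026), write the likelihood ratio as $1+2g+g^2$, where $\mathbb Eg^2$ is at most the loss. Bessel's inequality handles $2g$ without any symmetry. The difficulty is $g^2$, which has small mass but may have a large variance. The earlier proof treats it by decomposing an exchangeable law into fixed-count shells.

**Use a weak-type estimate.** When coordinates are revealed in random order, the conditional mean of $g^2$ is a nonnegative martingale. Its contribution to the energy is governed by the rate at which it accumulates quadratic variation. A nonnegative martingale of mean $h$ typically has quadratic variation $O(h^2)$, regardless of its variance. This is the phenomenon behind the weak-type square-function inequality of Burkholder (1966).

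At a random checkpoint within an initial fraction $\tau$ of the coordinates, that contribution is therefore typically $O(h^2/\tau)$. Lemma 8 proves the form we need, $\mathbb E(1\wedge W)=O(h/\sqrt\tau)$.

**Charge each round locally.** We apply this estimate only to the coordinates near one batch, so $h$ is an increment of the KL chain rule. The increments telescope. This is why the constant in (3) does not grow with $K$.

## 5 The leading constant at growing depth

**Theorem 4 (Minimax depth).** *Fix $\varepsilon\in(0,1)$. There are $B_0,C,n_0>0$, depending only on $\alpha,\sigma,\varepsilon$, such that for $n\ge n_0$, $0<B\le B_0$, and $\ell=\log(B^{-1}\log n)$,*

$$\left|K_n^{\min}(B,\varepsilon)-\frac{\log n}{2\ell}\right|\le C\left(1+\frac{\log n\,\log\ell}{\ell^2}\right). \tag{8}$$

At $B=(\log n)^{-\zeta}$, inequality (3) gives the leading constant $1/(2\zeta)$. Theorem 4 improves it to $1/[2(1+\zeta)]$ by using value adaptivity and the privacy of the seed.

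**An adaptive pipeline.** Call the move from $S_{(j-1)m}$ to $S_{jm}$ *stage* $j$. For a parameter $\omega\ge1$, let

$$\eta=\frac{\alpha}{4(1+2\omega)^2}.$$

The stage is *quiet* if $W_{(j-1)m,jm}\le\eta$, and *loud* otherwise. This can be decided before any value in the stage is drawn. A quiet stage takes one round. A loud stage takes $m$ rounds, one for each set $S_{k+1}\setminus S_k$. After $N$ loud stages, all remaining stages take one round each.

We choose the growth ratio $2^m$ close to $(B^{-1}\log n)^2$. Loud stages are then rare enough that their extra rounds are negligible.

**Why quiet errors do not accumulate.** The quiet energies may have an unbounded sum. However, the pairs generated two stages ago form a sparse hidden subset of the completed pairs. Hypercontractivity of the erasure channel shows that averaging over this subset contracts the old error. The generated context consequently stays close to the target in Rényi divergence, however many stages have passed. Appendix D gives the details.

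## 6 Informative endpoints save one round

Consider noisy pairs with independent $A_i\sim\mathrm{Ber}(a_i)$ and mismatch rate $1/4$. A *mismatch model* keeps this representative law and draws $E$, independently of the representatives, from an arbitrary positive law $R_E$.

**Theorem 5 (Prescribed-bias exponent).** *Fix $\xi>0$, and suppose $\xi\le a_i\le1-\xi$ and $|1-2a_i|\ge\xi$ for all $i$. For every $K\ge2$, one randomized $K$-round schedule satisfies*

$$\mathrm{TV}(P,Q_R^\pi)^2\le C_\xi\,K\,n^{1/(2K)}\,\mathrm{KL}(P\|R) \tag{9}$$

*for all mismatch models. For fixed $K$ and $\varepsilon\in(0,1)$, the critical budget over mismatch models is $\Theta_{K,\varepsilon,\xi}(n^{-1/(2K)})$, whether or not $R_E$ is required to be exchangeable.*

The converse is Theorem 6 of Anonymous (2026), and the matching schedule is new. Under bias, a mate alone carries information about its mismatch. The first round can therefore reveal a pilot set of mates together with all other representatives. A general coherent model can hide its error from single endpoints, which explains the different exponent in Theorem 2.

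## 7 Related work and discussion

**The closest result.** The execution model, the posterior ladder, its affine finite-alphabet form, and the decomposition $1+2g+g^2$ come from Anonymous (2026). We add the random-checkpoint estimate, the lagged pipeline, the high-moment certificates, and the contraction of old errors.

**Sampling guarantees and schedules.** Lavenant & Zanella (2025), Chen et al. (2026), and Zhao & Cai (2026) analyze random-order schedules through the dependence of the sampled law. The last of these also randomizes batch sizes. A KL budget does not bound the model's total correlation, since a model may give weight of order $B$ to an arbitrary law. Wen et al. (2026) bound the depth of deterministic adaptive rules and give accuracy conditions on the contexts a schedule visits. Our only accuracy assumption is the total loss of a coherent model.

**Hidden randomness.** Li et al. (2026) and Wu (2026) show that averaging over a private schedule can greatly improve the output law for particular targets. Theorem 4 exploits such averaging uniformly over a KL ball.

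**Tools.** Random checkpoints combined with a telescoping potential are familiar from pinning lemmas (Montanari, 2008; Raghavendra & Tan, 2012), which Anari et al. (2024) apply to parallel sampling. Nair & Wang (2016) study hypercontractivity of the binary erasure channel. We prove the non-sharp finite-alphabet version that we need.

**Scope and limitations.** The constants depend on the regularity parameters. The two sides of (4) differ by a factor of order $K\log K$, and Theorem 4 does not identify the second-order term. We do not know whether value adaptivity is necessary for its leading constant. Incoherent heads, forward-KL output error, and dependence between pairs in the target are not covered.

## A An elementary comparison

**Lemma 6 (Clipped energies control TV).** *Let $\mathsf M$ and $\mathsf N$ be the joint laws of seed and output for two executions with the same seed law and batch-selection rule. Suppose that at every history, one of the following holds:*

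- *The two kernels coincide. In this case put $W_j=0$, where $j$ is the round.*
- *The kernels are $\bigotimes p_v$ under $\mathsf M$ and $\bigotimes q_v$ under $\mathsf N$. In this case let $W_j$ be the energy (2).*

*Then*

$$\mathrm{TV}(\mathsf M,\mathsf N)^2\le\frac{16}\alpha\sum_j\mathbb E_{\mathsf M}(1\wedge W_j).$$

*Proof.* Denote the sum by $\Sigma$, and call a round bad if $W_j>\alpha/4$. In any other round with differing kernels, $|q_v/p_v-1|\le\sqrt{W_j/\alpha}\le1/2$. Hence

$$\mathrm{KL}(p_v\|q_v)\le\chi^2(p_v\|q_v)\le2\chi^2(q_v\|p_v).$$

Let $\mathsf N'$ use the kernel of $\mathsf M$ in bad rounds and that of $\mathsf N$ otherwise. The chain rule gives $\mathrm{KL}(\mathsf M\|\mathsf N')\le2\Sigma$, so $\mathrm{TV}(\mathsf M,\mathsf N')\le\sqrt\Sigma$ by Pinsker's inequality. Coupling $\mathsf N$ and $\mathsf N'$ until the first bad round gives

$$\mathrm{TV}(\mathsf N,\mathsf N')\le\mathsf N'(\text{some round is bad})\le\sqrt\Sigma+4\Sigma/\alpha.$$

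Therefore $\mathrm{TV}(\mathsf M,\mathsf N)\le1\wedge(2\sqrt\Sigma+4\Sigma/\alpha)\le4\sqrt{\Sigma/\alpha}$. ∎

## B Proof of the all-policy lower bound

Since $R\ge(1-w)P$, we have $\mathrm{KL}(P\|R)\le-\log(1-w)\le2w$. Fix a policy, and pad it with empty rounds so that it uses exactly $r+1$.

### B.1 Heads and certificates

Put $\psi_i=P_i^\times/P_i-1$, so that $P_{i,\theta}=(1+\theta\psi_i)P_i$ and $-1<\psi_i\le1/\alpha-1$. Under $P_i$, the function $\psi_i$ has mean zero given either endpoint. All components thus have the same single-endpoint marginals. At any context, the likelihood ratio of component $\theta$ to $P$ is

$$\Lambda_\theta=\prod_{i\text{ completed}}(1+\theta\psi_i).$$

Expose the seed first and then the coordinates of each batch one at a time. Because draws within a batch are conditionally independent, the execution consists of $2n$ moves of two kinds.

- A *birth* draws the first endpoint of a pair from its target marginal.
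- A *completion with parameter $\theta$* draws the second endpoint from $P_{i,\theta}$ given the first. For a co-sampled pair, $\theta=1$. Otherwise $\theta$ is the posterior mean of the component parameter at the start of the round.

For $0\le j<r$, define

$$Z_j=\frac{1-w+(w/r)\sum_{l=j}^{r-1}\Lambda_{\delta_l}}{\Lambda_{\delta_j}},\qquad G_j=\{Z_j\le2\text{ after round }j+1\}.$$

On $G_j$, the posterior restricted to $P$ and the components $l\ge j$ has mean at least $w\delta_j/(2r)=\gamma^{j+1}$. The other components have parameters at least $\delta_j\ge\gamma^{j+1}$. Therefore, on $G_j$, every completion in round $j+2$ has parameter at least $\gamma^{j+1}$. Every completion in round one has parameter $1=\gamma^0$.

### B.2 A supermartingale of order $\kappa$

Fix $j$, write $\delta=\delta_j$, and let $0\le s\le\delta$. Completing a pair multiplies $\Lambda_s/\Lambda_\delta$ by $1-z$, where

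$$z=\frac{(\delta-s)\psi}{1+\delta\psi}.$$

Since $\delta\le\alpha/(3\kappa)$, we have $1+\delta\psi\ge1/2$ and $\kappa|z|\le2/3$. Thus

$$(1-z)^\kappa\le e^{-\kappa z}\le1-\kappa z+\kappa^2z^2.$$

Condition on the first endpoint, and let $J$ be the conditional target mean of $\psi^2/(1+\delta\psi)$. Consider a completion with parameter $\theta$. The centering of $\psi$ and the bound $1+\theta\psi\le1/\alpha$ give

$$\mathbb Ez=(\delta-s)(\theta-\delta)J,\qquad \mathbb Ez^2\le\frac2\alpha(\delta-s)^2J.$$

If $\theta\ge\gamma^j=3\kappa\delta/\alpha$, then $\theta-\delta\ge2\kappa\delta/\alpha$, and consequently

$$\mathbb E(1-z)^\kappa\le1. \tag{10}$$

Start $(\Lambda_s/\Lambda_\delta)^\kappa$ at one. For $0\le i\le j$, update it in round $i+1$ only if $G_0,\dots,G_{i-1}$ all hold. This decision is made before the round. In an updated round all parameters are at least $\gamma^i\ge\gamma^j$, so (10) shows that the stopped process has mean at most one.

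The certificate $Z_j$ is a combination of ratios $\Lambda_s/\Lambda_\delta$ with $s\le\delta$, with nonnegative weights summing to at most one. By Jensen's inequality, $Z_j^\kappa$ is at most the same combination of their $\kappa$-th powers. On $G_0\cap\dots\cap G_{j-1}\cap G_j^c$, no update was skipped and this combination exceeds $2^\kappa$. Markov's inequality bounds the probability of this event by $2^{-\kappa}$.

Hence $G=\bigcap_jG_j$ has probability at least $1-r2^{-\kappa}$. On $G$, the completion parameter $\theta_i$ of every pair $i$ is at least $\gamma^r$.

### B.3 A test of the output

Let $\sigma_i^2=\mathbb E_P\psi_i^2=\chi^2(P_i^\times\|P_i)$. Let $v_i$ be the target mean of $\psi_i^2$ given the endpoint born first. Assign the increment $\gamma^r(v_i-\sigma_i^2)$ to the birth of pair $i$, and $\psi_i-\theta_iv_i$ to its completion. These $2n$ increments are martingale differences, each with variance at most $\alpha^{-4}$. Their sum $\Xi$ satisfies $\mathbb E\Xi^2\le2n\alpha^{-4}$. On $G$,

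$$\sum_i\psi_i=\Xi+\gamma^r\sum_i\sigma_i^2+\sum_i(\theta_i-\gamma^r)v_i\ge\Xi+n\gamma^r\sigma^2.$$

Consider the output event $\mathcal A=\{\sum_i\psi_i\ge n\gamma^r\sigma^2/2\}$. Under $P$ the $\psi_i$ are independent and centered. Chebyshev's inequality gives

$$P(\mathcal A)\le\frac4{\alpha^4\sigma^4n\gamma^{2r}},\qquad Q_R^\pi(\mathcal A)\ge1-r2^{-\kappa}-\frac8{\alpha^4\sigma^4n\gamma^{2r}}.$$

Subtracting proves Theorem 3. ∎

## C Uniform upper bound over all coherent models

Expectations in this appendix use a target sample that is independent of the seed. The goal is the following estimate.

**Proposition 7 (Total energy of the pipeline).** *If $\mathrm{KL}(P\|R)\le B$ and $d$ divides $m$, then*

$$\sum_{\substack{0\le k<M+m\\ d\mid k}}\mathbb E(1\wedge W_{k,k+d})\le400\,\alpha^{-1/2}\,2^{d/2}B. \tag{11}$$

### C.1 Energy at a random checkpoint

**Lemma 8.** *Let $\mu=\bigotimes_{i\in I}\mu_i$, where each $\mu_i$ has atoms at least $\alpha$. Let $\nu$ be any positive law on the same space, and put $h=\mathrm{KL}(\mu\|\nu)$. Draw $X\sim\mu$. Independently, let $I_s$ contain each $i\in I$ independently with probability $s$. Define*

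$$W_s=\sum_{i\notin I_s}\chi^2\big(\nu_i(\cdot\mid X_{I_s})\,\|\,\mu_i\big).$$

*Then, for $0<\tau\le1$,*

$$\frac1\tau\int_0^\tau\mathbb E(1\wedge W_s)\,ds\le\frac{64h}{\sqrt{\alpha\tau}}, \tag{12}$$

*and*

$$1\wedge W_0\le10h\sqrt{|I|/\alpha}. \tag{13}$$

*Proof.* Put $f=\nu/\mu$ and $g=\sqrt f-1$. Then $f=1+2g+g^2$, and Jensen's inequality gives

$$\mathbb Eg^2=2-2\mathbb E\sqrt f\le-2\log\mathbb E\sqrt f\le h.$$

For a function $\phi$ and a given set $I_s$, write $\phi_s=\mathbb E[\phi\mid X_{I_s}]$ and

$$D_i\phi_s(y)=\mathbb E[\phi\mid X_{I_s},X_i=y]-\phi_s,\qquad \Gamma_s(\phi)=\sum_{i\notin I_s}\sum_y\mu_i(y)\,D_i\phi_s(y)^2.$$

Bayes' rule gives $\nu_i(y\mid X_{I_s})/\mu_i(y)=1+D_if_s(y)/f_s$. Hence

$$W_s=\frac{\Gamma_s(f)}{f_s^2}\le\frac{8\Gamma_s(g)+2\Gamma_s(g^2)}{f_s^2}. \tag{14}$$

*The linear part.* Given the context, the functions $D_ig_s(X_i)$ are projections of $g$ onto mutually orthogonal subspaces. Bessel's inequality gives $\mathbb E\Gamma_s(g)\le h$. Moreover, $f_s\ge1+2g_s$, so

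$$\mathbb P(f_s<1/2)\le\mathbb P(g_s<-1/4)\le16h.$$

*The quadratic part.* Let $\beta_s=\mathbb E[g^2\mid X_{I_s}]$. For $\lambda>0$, put $H(x)=x/(x+\lambda)$ and $F(s)=\mathbb EH(\beta_s)$. The function $F$ is a polynomial in $s$. Differentiating the inclusion probabilities, as in the Margulis–Russo formula, gives

$$F'(s)=\frac1{1-s}\,\mathbb E\sum_{i\notin I_s}\sum_y\mu_i(y)\Big[H\big(\beta_s+D_i(g^2)_s(y)\big)-H(\beta_s)\Big].$$

We use the identity

$$H(\beta+z)-H(\beta)=H'(\beta)z-\frac{\lambda z^2}{(\beta+\lambda)^2(\beta+z+\lambda)}$$

with $z=D_i(g^2)_s(y)$. The linear term averages to zero over $y$. Since $g^2\ge0$ and $\mu_i(y)\ge\alpha$, we have $0\le\beta_s+z\le\beta_s/\alpha$. On $\{\beta_s\le\lambda\}$, the denominator is thus at most $8\lambda^3/\alpha$. It follows that

$$-F'(s)\ge\frac\alpha{8\lambda^2}\,\mathbb E\big[\Gamma_s(g^2)\mathbf 1\{\beta_s\le\lambda\}\big].$$

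Because $F\ge0$ and $F(0)\le h/\lambda$, integration yields

$$\int_0^1\mathbb E\big[\Gamma_s(g^2)\mathbf 1\{\beta_s\le\lambda\}\big]\,ds\le\frac{8\lambda h}\alpha. \tag{15}$$

*Combining the parts.* Markov's inequality gives $\mathbb P(\beta_s>\lambda)\le h/\lambda$. Bound $1\wedge W_s$ by one when $f_s<1/2$ or $\beta_s>\lambda$, and by (14) otherwise. By (15), the left side of (12) is at most

$$16h+\frac h\lambda+32h+\frac{64\lambda h}{\alpha\tau}.$$

Taking $\lambda=\sqrt{\alpha\tau}/8$ proves (12).

At $s=0$ we have $f_0=1$. Each coordinate contributes at most $\beta_0^2/\alpha\le h^2/\alpha$ to $\Gamma_0(g^2)$. By (14) and $1\wedge x\le\sqrt x$,

$$1\wedge W_0\le8h+h\sqrt{2|I|/\alpha}.$$

This proves (13), the case $I=\varnothing$ being trivial. ∎

### C.2 Proof of Proposition 7

Let $\Phi(S)=\mathrm{KL}(P_S\|R_S)$ be the divergence between the marginals on $S$. It is nondecreasing in $S$ and at most $B$. Define $\bar S_k$ by (5) with $t$ in place of $u$. We will use $t_{k-1}\le u_k\le t_k$, which holds for every $k$.

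Split $W_{k,k+d}$ into its representative part and its mate part. Since $x\mapsto1\wedge x$ is subadditive, the two types can be treated separately. Fix a type. Put $k'=k$ for representatives and $k'=k-m$ for mates. The relevant part of the batch consists of the coordinates of this type with labels in $(u_{k'},u_{k'+d}]$. As $d$ divides $k'$, this part is empty unless $0\le k'<M$.

*The case $k'=0$.* Condition on the seed and on $X_{S_k}$. Let $I$ be this part of the batch, and let $\mu,\nu$ be its conditional laws under $P,R$. For each seed, the chain rule bounds the mean of $\mathrm{KL}(\mu\|\nu)$ by $B$. Also $\mathbb E|I|\le nt_d\le2^d$. By (13), the contribution is at most $10\alpha^{-1/2}2^{d/2}B$.

*The case $1\le k'<M$.* Let $I$ be the coordinates of the chosen type with labels in the larger interval $(t_{k'-1},u_{k'+d}]$, and put $V=S_k\setminus I$. Condition on:

- all checkpoints except $u_{k'}$;
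- the set $I$ and the labels of all pairs that do not meet $I$;
- the values $X_V$.

The first two items determine $V$. For the representative type, a pair meeting $I$ has no endpoint in $V$, because $u_{k-m}\le t_{k-1}$. For the mate type, its representative is always in $V$, because $u_{k'+d}\le u_k$. For the other pairs, membership in $V$ does not depend on where $u_{k'}$ lies in $[t_{k'-1},t_{k'}]$.

Under this conditioning, the labels in $I$ are independent and uniform on $(t_{k'-1},u_{k'+d}]$. Independently, $u_{k'}$ is uniform on an initial fraction

$$\tau=\frac{t_{k'}-t_{k'-1}}{u_{k'+d}-t_{k'-1}}\in[2^{-d-1},1]$$

of that interval. After rescaling, $S_k=V\cup I_s$ with $s$ uniform on $[0,\tau]$, and the batch part is $I\setminus I_s$.

Apply (12) to $\mu=P_I(\cdot\mid X_V)$ and $\nu=R_I(\cdot\mid X_V)$. The law $\mu$ is a product, since $I$ contains at most one endpoint of each pair. The mean of $\mathrm{KL}(\mu\|\nu)$ over $X_V$ is $\Phi(V\cup I)-\Phi(V)$. Moreover, $\bar S_{k-1}\subseteq V$ and $V\cup I\subseteq\bar S_{k+d}$. The contribution is therefore at most

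$$64\sqrt2\,\alpha^{-1/2}\,2^{d/2}\;\mathbb E\big[\Phi(\bar S_{k+d})-\Phi(\bar S_{k-1})\big]. \tag{16}$$

As $k$ runs over multiples of $d$, each increment of $k\mapsto\Phi(\bar S_k)$ is counted at most twice. The expectations in (16) thus sum to at most $2B$. Adding the two types gives the constant $2(10+128\sqrt2)<400$. ∎

## D Analysis of the adaptive pipeline

In this appendix, $C$ depends only on $\alpha$.

**Proposition 9.** *Suppose $2^m\ge12/\alpha^2$, $\omega\ge\max\{1,\log(M+m)\}$, $N\ge1$ is an integer, and $\mathrm{KL}(P\|R)\le B\le1$. The policy of Section 5 uses at most $r+1+mN$ rounds and satisfies*

$$\mathrm{TV}(P,Q_R^\pi)\le C\left(\frac1\omega+B^{1/4}+\frac{1+\omega^22^{m/2}B}N\right). \tag{17}$$

### D.1 Hypercontractivity under erasure

**Lemma 10.** *Let $O$ contain the pairs independently, each with probability at most $\alpha^2/6$. For $0<y\le1$ and every nonnegative function $G$,*

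$$\Big(\mathbb E_O\,\mathbb E_P\big[\mathbb E_P[G\mid X_O]^{1+3y}\big]\Big)^{1/(1+3y)}\le\|G\|_{L^{1+y}(P)}.$$

*Proof.* Write $p=1+y$ and $p'=1+3y$. First consider one pair, retained with probability $\theta$. Normalize $\mathbb EG=1$, so that $0\le G\le1/\alpha$. The function $e_p(x)=x^p-1-p(x-1)$ and its derivative vanish at one. On $(0,1/\alpha]$,

$$\frac{e_{p'}''(x)}{e_p''(x)}=\frac{3(1+3y)}{1+y}\,x^{2y}\le\frac6{\alpha^2}.$$

Hence $e_{p'}\le6\alpha^{-2}e_p$ on $[0,1/\alpha]$, and

$$\theta\,\mathbb EG^{p'}+1-\theta=1+\theta\,\mathbb Ee_{p'}(G)\le1+\mathbb Ee_p(G)=\mathbb EG^p\le(\mathbb EG^p)^{p'/p}.$$

This is the claim for one pair. For $p\le p'$, a tensor product of positive contractions from $L^p$ to $L^{p'}$ is again a contraction, by Minkowski's integral inequality (Beckner, 1975). This gives the general case. ∎

### D.2 Old errors contract

Write $V_j=S_{jm}$, which is empty for $j\le0$. Define a reference execution $\mathsf Q'$ with no limit on loud stages. It uses model heads in quiet stages and *target* heads in loud stages, and serves only in the analysis.

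Fix the checkpoints. Given the labels, the $\mathsf Q'$-law of $X_{V_j}$ depends only on $V_1,\dots,V_j$. These sets are determined by $V_j$ and the labels of the pairs completed in $V_j$. Given $V_j$, all labels remain independent. Therefore:

$$\text{given }V_j,\text{ the values }X_{V_j}\text{ are independent of the labels of pairs not completed in }V_j. \tag{18}$$

Those labels and $V_j$ determine every later set $S_k$.

Let $\varphi_j(V,\cdot)$ be the density, relative to $P_V$, of the $\mathsf Q'$-law of $X_V$ given $V_j=V$. Put

$$\mathcal N_j(s)=\max_V\|\varphi_j(V,\cdot)\|_{L^{1+s}(P)},$$

where $V$ ranges over the possible values of $V_j$. For $j\le0$, this equals one.

**Lemma 11.** *For all $j\le r+1$ and $0<s\le\omega$, we have $\mathcal N_j(s)\le e^{8s\eta}$.*

*Proof.* Let $\rho_j$ be the ratio of the stage-$j$ kernel of $\mathsf Q'$ to the target kernel. It equals one if the stage is loud or $j\le0$. In a quiet stage, $\rho_j=\prod_v(1+z_v)$, where $z_v=q_v(X_v)/p_v(X_v)-1$. Under the target kernel the $z_v$ are independent and centered, with

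$$\sum_v\mathbb Ez_v^2\le\eta,\qquad |z_v|\le\sqrt{\eta/\alpha}=\frac1{2(1+2\omega)}.$$

For $0<x\le2\omega$, we have $(1+z)^{x-1}\le2$ throughout this range of $z$. Taylor's theorem gives $(1+z)^{1+x}\le1+(1+x)z+x(1+x)z^2$. The conditional $L^{1+x}$ norm of $\rho_j$ is therefore at most $e^{x\eta}$. Applying this twice with $x=2s$ yields

$$\mathbb E_P\big[(\rho_{j-1}\rho_j)^{1+2s}\,\big|\,V_{j-2},V_{j-1},V_j,X_{V_{j-2}}\big]^{1/(1+2s)}\le e^{4s\eta}. \tag{19}$$

Condition from now on on $V_j=V$, and let $F\ge0$ be a function of $X_V$. By (18) at stage $j-2$,

$$\mathbb E_{\mathsf Q'}F=\mathbb E_P\big[\varphi_{j-2}(V_{j-2},X_{V_{j-2}})\,\rho_{j-1}\rho_j\,F\big].$$

The right side also averages over $V_{j-2}$ and $V_{j-1}$. Let $a=1+1/(2s)$ and $c=1+2/s$, which are conjugate to $1+2s$ and $1+s/2$. Apply Hölder's inequality first conditionally on $X_{V_{j-2}}$ and the sets, using (19), and then to the remaining expectation. This gives

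$$\mathbb E_{\mathsf Q'}F\le e^{4s\eta}\,\mathcal N_{j-2}(s/2)\,\Big(\mathbb E\big[\mathbb E_P[F^a\mid X_{V_{j-2}}]^{c/a}\big]\Big)^{1/c}. \tag{20}$$

Let $O=\{i:U_i\le u_{(j-2)m}\}$. Every coordinate of $V_{j-2}$ belongs to a pair in $O$. By conditional Jensen, replacing $X_{V_{j-2}}$ with $X_O$ can only increase the right side of (20).

For $j\le2$, the set $O$ is empty. For $j\ge3$, it contains only pairs completed in $V$. It contains each of them independently with probability

$$u_{(j-2)m}/u_{(j-1)m}\le2^{1-m}\le\alpha^2/6.$$

With $y=1/(1+2s)$, we have $a(1+3y)=c$ and $a(1+y)=1+1/s$. Lemma 10, applied to $G=F^a$, bounds the last factor in (20) by $\|F\|_{1+1/s}$. By duality,

$$\mathcal N_j(s)\le e^{4s\eta}\,\mathcal N_{j-2}(s/2).$$

Induction on $j$, simultaneously for all $s\in(0,\omega]$, completes the proof. ∎

### D.3 Proof of Proposition 9

The round bound follows from the definition of the policy.

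**The reference output.** Lemma 11 with $s=1$ and $j=r+1$ bounds the $\chi^2$-divergence of the reference output from $P$ by $e^{16\eta}-1$, for every choice of checkpoints. The reference output is therefore within TV distance $C/\omega$ of $P$.

**Transferring target expectations.** Call $H\in[0,1]$ *admissible* if, for some fixed $j$, it is a function of the checkpoints, $V_j$, $X_{V_j}$, and the labels of pairs not completed in $V_j$. By (18), Hölder's inequality, and Lemma 11,

$$\mathbb E_{\mathsf Q'}H=\mathbb E_P[\varphi_jH]\le e^{8\omega\eta}(\mathbb E_PH)^{\omega/(\omega+1)}.$$

Here $8\omega\eta\le\alpha/4\le1/16$. For any family of at most $M+m\le e^\omega$ admissible functions, concavity gives

$$\sum_k\mathbb E_{\mathsf Q'}H_k\le3\Big(\sum_k\mathbb E_PH_k\Big)^{\omega/(\omega+1)}. \tag{21}$$

**The number of loud stages.** The indicator that stage $j+1$ is loud is admissible and is at most $\eta^{-1}(1\wedge W_{jm,(j+1)m})$. Let $L$ be the number of loud stages. Proposition 7 with $d=m$, together with (21), gives

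$$\mathbb E_{\mathsf Q'}L\le C(1+\omega^22^{m/2}B). \tag{22}$$

**Restoring the model heads.** Let $\mathsf Q$ be the execution that uses model heads everywhere, still with no limit on loud stages. For $jm\le k<(j+1)m$, the function

$$H_k=\mathbb E_P[1\wedge W_{k,k+1}\mid\text{seed},X_{V_j}]$$

is admissible. Since $\mathsf Q'$ uses target draws throughout a loud stage,

$$\mathbb E_{\mathsf Q'}\big[\mathbf 1\{\text{stage }j+1\text{ is loud}\}(1\wedge W_{k,k+1})\big]\le\mathbb E_{\mathsf Q'}H_k.$$

Proposition 7 with $d=1$ gives $\sum_k\mathbb E_PH_k\le CB$. By (21), $B\le1$, and $\omega\ge1$, it follows that $\sum_k\mathbb E_{\mathsf Q'}H_k\le C\sqrt B$. The kernels of $\mathsf Q$ and $\mathsf Q'$ agree in quiet stages, so Lemma 6 gives

$$\mathrm{TV}(\mathsf Q',\mathsf Q)\le CB^{1/4}.$$

**Imposing the cap.** The actual policy can be coupled with $\mathsf Q$ so that their outputs agree when $L\le N$. Moreover,

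$$\mathsf Q(L>N)\le\mathrm{TV}(\mathsf Q',\mathsf Q)+\mathbb E_{\mathsf Q'}L/N.$$

The triangle inequality and (22) prove (17). ∎

## E Combining the bounds and choosing parameters

### E.1 Proof of Theorem 2

Take $r=K-1$ and $m=\lceil(\log_2n)/r\rceil$, so that $2^{m/2}\le\sqrt2\,n^{1/(2r)}$. With target heads, the pipeline outputs $P$ for every seed. Lemma 6 and Proposition 7 with $d=m$ give (3), since $16\cdot400\sqrt2<10^4$.

The comparison in Lemma 6 includes the seed, so it bounds the seed-average of the output TV. Some fixed seed therefore satisfies (3). Inequality (3) also gives the vanishing-error statement and the left side of (4), with $c=10^{-4}\alpha^{3/2}\varepsilon^2$.

For $0<B\le1$, apply Theorem 3 with $w=B/2$ and $\kappa=\log_2(4r/(1-\varepsilon))$. Then $r2^{-\kappa}=(1-\varepsilon)/4$. If $\gamma\ge C_1n^{-1/(2r)}$ with $C_1\ge1$, then $n\gamma^{2r}\ge C_1^2$. For large enough $C_1=C_1(\alpha,\sigma,\varepsilon)$, the last term of (7) is also at most $(1-\varepsilon)/4$. Since $\gamma=\alpha B/(12\kappa r)$, we obtain

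$$CK\log K\;n^{-1/[2(K-1)]}\le B\le1\quad\Longrightarrow\quad\mathcal E_n(K,B)>\varepsilon. \tag{23}$$

Monotonicity in $B$ gives the right side of (4).

Finally, suppose $K$ is fixed and $n^{1/(2r)}B_n\to\infty$. Use (7) with $w=(1\wedge B_n)/2$. Letting first $n\to\infty$ and then $\kappa\to\infty$ gives $\mathcal E_n(K,B_n)\to1$. ∎

### E.2 Proof of Theorem 4

Take $B_0\le1$. Then $\ell\ge\log\log n$, so $\ell$ is large when $n$ is large.

**Lower bound.** Put $K=\max\{2,K_n^{\min}(B,\varepsilon)\}$. We may assume $K\le\log n$, since otherwise the bound is immediate. Because $\mathcal E_n(K,B)\le\varepsilon$, (23) implies

$$\frac{\log n}{2(K-1)}\le\log\frac{CK\log K}B\le\ell+\log\ell+\log C.$$

This gives the lower estimate in (8).

**Upper bound when $\ell>(\log n)^{1/4}$.** Here $\log\log n<4\log\ell$. With $c$ as in Appendix E.1,

$$\log(c/B)\ge\ell-4\log\ell+\log c>0.$$

By (3), $1+\lceil\log n/(2\log(c/B))\rceil$ rounds suffice. This is within the bound in (8).

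**Upper bound when $\ell\le(\log n)^{1/4}$.** Choose

$$m=\big\lfloor2\log_2(e^\ell/\ell^6)\big\rfloor,\qquad r=\Big\lceil\frac{\log_2n}m\Big\rceil,\qquad \omega=2\ell,\qquad N=\Big\lceil\frac{\log n}{\ell^3}\Big\rceil.$$

For large $n$, we have $2^m\ge12/\alpha^2$ and

$$M+m\le\log_2n+2m\le(\log n)^2\le e^\omega.$$

So Proposition 9 applies. Since $2^{m/2}B\le(\log n)/\ell^6$ and $\log n\ge\ell^4$, the last fraction in (17) is at most $5/\ell$. The error is thus $O(\ell^{-1}+B^{1/4})$, which is at most $\varepsilon$ for suitable $n_0$ and $B_0$. The number of rounds is at most

$$r+1+mN\le\frac{\log n}{2\ell-12\log\ell-\log2}+2+O\Big(\frac{\log n}{\ell^2}\Big).$$

This proves (8). ∎

## F Proof for prescribed representative biases

**The schedule.** All target atoms are at least $\alpha=\xi/4$. Use the labels and checkpoints of Section 3.2 with $r=K$ and $m=\lceil(\log_2n)/K\rceil$. For $1\le j\le K$, group $j$ consists of the pairs with labels in $(u_{(j-1)m},u_{jm}]$.

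- Round one reveals the mates in group 1 and the representatives outside group 1.
- Round two reveals the representatives in group 1 and the mates in group 2.
- Round $j\ge3$ reveals the mates in group $j$.

No pair is co-sampled. Put $B=\mathrm{KL}(P\|R)$. We show that each part of each batch has expected clipped energy $O_\xi(2^{m/2}B)$ under $P$.

**Representatives and the pilot.** The first-round representative heads are exact. Group 1 has expected size at most $2^m$. The case $k'=0$ of Appendix C.2 therefore bounds both its first-round mates and its second-round representatives.

**Rounds $j\ge3$.** Repeat the second case of Appendix C.2 with $k'=(j-1)m$ and $d=m$. Now $V$ consists of all representatives and the mates with labels at most $t_{k'-1}$. Bounding the KL increment by $B$ gives the required estimate.

**The second-round mates.** Consider first a virtual context $\mathcal C$ in which only the mates of group 1 are visible. Mates are independent under $P$. The same argument applies with $k'=d=m$ and with $V$ equal to the mates whose labels are at most $t_{m-1}$. It bounds the expected clipped energy of the group-2 mates at $\mathcal C$ by $O_\xi(2^{m/2}B)$.

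For $i$ in group 2, let $e_i=R(E_i=1\mid\mathcal C)$. Under $R$, the representatives outside group 1 are independent of $(E,\mathcal C)$. The virtual head of $A_i'$ thus has mean $a_i+(1-2a_i)e_i$, and its $\chi^2$ error is at least $4\xi^2(e_i-1/4)^2$. The actual head draws $A_i\oplus\mathrm{Ber}(e_i)$, and its $\chi^2$ error is $(16/3)(e_i-1/4)^2$. Hence the actual energy is at most $4/(3\xi^2)$ times the virtual energy.

Summing over the rounds and applying Lemma 6 proves (9), since $2^{m/2}\le\sqrt2\,n^{1/(2K)}$.

**The converse.** Theorem 6 of Anonymous (2026) states the following. For every bias array in $(0,1)^n$, and for $K\ge2$, $0<w\le1/8$, $0<\lambda\le1$, and $0<\Delta\le1/4$, there is an exchangeable mismatch model with $\mathrm{KL}(P\|R)\le-\log(1-w)$ and

$$\inf_{\pi\in\Pi_K}\mathrm{TV}(P,Q_R^\pi)\ge[1-(K-1)\lambda]_+-2\exp\Big[-\frac{4n\Delta^2}{81}\Big(\frac{w\lambda}{9K}\Big)^{2K}\Big].$$

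Take $\Delta=1/4$, $\lambda=(1-\varepsilon)/(2K)$, and $w=C_{K,\varepsilon}\,n^{-1/(2K)}$. For a sufficiently large constant and all large $n$, these parameters are admissible and the right side exceeds $\varepsilon$. Together with (9), this proves Theorem 5. ∎
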